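# Repeating the Data, Shrinking the Step-Size: Bias of Every Order for Reshuffled SGD, Uniformly in the Dataset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant step-size SGD with random reshuffling is a standard solver for finite-sum variational inequality problems (VIPs). Its iterates keep a bias proportional to the step size $\gamma$. For $n$ components and $\gamma=\mathcal O(1/n)$, Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026) state that Richardson–Romberg extrapolation over two step sizes gives bias $\mathcal O(\gamma^3)$ and mean-squared error (MSE) $\mathcal O(\gamma^2)$. We show that this estimator can have bias of order $\gamma^2$. We also show that no extrapolation in the step size alone, with bounded weights, improves on order $\gamma$ uniformly in $n$.

We then remove this barrier by pairing the step $\gamma/r$ with a dataset repeated $r$ times. For smooth quasi-strongly monotone VIPs in dimension $d$, combining $m$ such levels gives bias $\mathcal O(\gamma^m)$ for every $m$. The bound holds for all $\gamma\le\gamma_0/\min\{n,d\}$, with constants independent of $n$ and $d$. For $m\ge3$, running each level in opposite data orders also gives MSE $\mathcal O(\gamma\min\{1,n\gamma\}^4)$, which is $\mathcal O(\gamma^5)$ on a fixed dataset. The exponents $m$ and $5$ are exact for our estimator. The proof has two steps: (i) we bound the moments of the reshuffled iterates, and (ii) we show that their limiting mean is, up to a small remainder, analytic in the step size when the duration of an epoch is held fixed.

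## 1 Introduction

Variational inequality problems cover loss minimization, min–max optimization and equilibrium computation in one formulation. In learning applications the operator is an average of $n$ components, and $n$ is large. The usual solver is stochastic gradient descent (SGD), often with a constant step size $\gamma$. This choice forgets the initial point at a geometric rate, but it leaves an error that does not vanish. For an estimator $\hat x_k$ of the solution $x^*$, we measure that error by

$$\mathrm{bias}=\|\mathbb E\hat x_k-x^*\|,\qquad \mathrm{MSE}=\mathbb E\|\hat x_k-x^*\|^2 .$$

Two heuristics are commonly used to reduce it.

▶ *Random reshuffling* ($\mathtt{RR}_1$) visits all components in a fresh random order in each epoch. For small steps it lowers the MSE from $\mathcal O(\gamma)$ to $\mathcal O(n\gamma^2)$ (Mishchenko et al., 2020). A bias of first order remains (Gürbüzbalaban et al., 2021).

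▶ *Richardson–Romberg extrapolation* ($\mathtt{RR}_2$) combines runs with different step sizes so that the leading terms of the bias cancel (Talay & Tubaro, 1990; Dieuleveut et al., 2020; Vlatakis-Gkaragkounis et al., 2024).

Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026), henceforth EVV, study the two together. Their Theorem 4.6 concerns quasi-strongly monotone VIPs and steps $\gamma=\mathcal O(1/n)$. It states that extrapolating reshuffled runs with steps $\gamma$ and $2\gamma$ gives bias $\mathcal O(\gamma^3)$ and MSE $\mathcal O(\gamma^2)$, where the hidden constants depend on $n$. The survey of Emmanouilidis (2026) records this as the best available bias guarantee and lists lower bounds on the bias as open.

The dependence on $n$ matters. When $\gamma\lesssim1/n$, a whole epoch makes about as much progress as one full-batch step, which costs the same and has no asymptotic bias. Stochastic methods gain their advantage when $\gamma$ does not shrink with $n$. We therefore ask:

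> *Can the bias of reshuffled SGD be extrapolated to high order, with step sizes and constants that do not deteriorate as the dataset grows?* (★)

The obstacle is that reshuffling has a second time scale, the *epoch duration* $\tau=n\gamma$. The coefficients of the bias expansion depend on $\tau$. Changing the step size changes $\tau$ too, so the terms that extrapolation is meant to cancel no longer match.

**Our contributions.** We answer (★) by holding $\tau$ fixed. The run with step $\gamma/r$ reshuffles a list that contains each component $r$ times.

> **Main Result** *(Informal; see Theorem 4.4).* Let $F$ be a quasi-strongly monotone average of Lipschitz components that are sufficiently smooth near $x^*$. For every $m\ge3$ and $\gamma\le\gamma_0/\min\{n,d\}$, Algorithm 1 satisfies
> $$\|\mathbb E\hat x_k-x^*\|\le Ce^{-cn\gamma k}+C\gamma^m,\qquad \mathbb E\|\hat x_k-x^*\|^2\le Ce^{-cn\gamma k}+C\gamma\min\{1,n\gamma\}^4,$$
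> where $\gamma_0,c,C$ do not depend on $n$ or $d$.

⋆ *Bias of every order, uniformly in $n$.* The guarantee needs neither monotone components nor Gaussian smoothing. For affine operators, the step-size condition is also free of $d$.

⋆ *Fifth-order MSE.* The floor $n\gamma^2$ of EVV becomes $n^4\gamma^5$. With a budget of $\mathcal O(k)$ passes this gives MSE $\tilde{\mathcal O}(1/(nk^5))$. The best earlier rate we know for shuffling methods of this kind on VIPs is $\tilde{\mathcal O}(1/(nk^4))$, under strong monotonicity (Chae et al., 2024).

⋆ *Lower bounds.* A scalar affine problem refutes the cubic bias bound of EVV. The same family shows that extrapolation in the step size alone has worst-case bias $\Omega(\gamma)$ over $n$, however many step sizes it uses.

## 2 Problem setup and assumptions

**Variational inequalities.** We consider the unconstrained finite-sum problem

$$\text{find }x^*\in\mathbb R^d\text{ with }F(x^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{VIP}$$

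Empirical risk minimization corresponds to $F_i=\nabla\ell_i$. A zero-sum game corresponds to $F_i=(\nabla_{1}\ell_i,-\nabla_{2}\ell_i)$, and quadratic games give affine $F_i$.

**Blanket assumptions.** The structural condition is the one used in the main theorem of EVV. It involves only the average operator.

**Assumption 2.1 (Quasi-strong monotonicity).** There are a solution $x^*$ and $\mu>0$ such that $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

**Assumption 2.2 (Lipschitz continuity).** Each $F_i$ is $L$-Lipschitz, and $\|F_i(x^*)\|\le L$.

**Assumption 2.3 (Local smoothness of order $s\ge2$).** Each $F_i$ is $C^s$ on the open unit ball around $x^*$. On that ball, the multilinear operator norms satisfy $\|D^jF_i\|\le L$ for $2\le j\le s$.

Any finite family of Lipschitz operators that are $C^s$ near $x^*$ satisfies Assumptions 2.2–2.3 after rescaling $x$ and enlarging $L$. EVV do not list a condition like Assumption 2.3, but their proof uses a Taylor expansion with cubic remainder, which corresponds to $s=3$.

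**Conventions.** Replacing $(F_i,\mu,\gamma)$ by $(F_i/L,\mu/L,L\gamma)$ leaves the iterates unchanged. We therefore take $L=1$, so that $\mu\le1$. The initial point is deterministic, with $\|x_0-x^*\|\le R$. We write

$$\tau=n\gamma,\qquad\bar\tau=\min\{1,\tau\},\qquad\delta=\sqrt{\gamma\bar\tau}.$$

For a random vector $Z$, put $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ and $\operatorname{sd}(Z)=\|Z-\mathbb EZ\|_2$. Our step-size condition is

$$0<\gamma\le\frac{\gamma_0}{\min\{n,d\}}. \tag{1}$$

Unless stated otherwise, $\gamma_0,z_0,c>0$ depend only on $(\mu,s)$, and $C$ depends only on $(\mu,s,m,R)$. The values of $c$ and $C$ may change from line to line.

## 3 The algorithmic framework

An *$r$-fold shuffle* is a uniformly random ordering of the list in which each of $1,\dots,n$ appears $r$ times. A *level-$r$ run* is the recursion

$$x_{t+1}=x_t-\eta F_{i_t}(x_t),\qquad\eta=\gamma/r, \tag{2}$$

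where $i_0,i_1,\dots$ is a concatenation of independent $r$-fold shuffles. An epoch has $N=rn$ steps, so its duration is $N\eta=\tau$ at every level. Level $1$ is ordinary SGD with $\mathtt{RR}_1$. We write $X^{[r]}_k=x_{kN}$ for the iterate after $k$ epochs.

We combine the levels with the Richardson weights for the nodes $1,\frac12,\dots,\frac1m$:

$$w_r=\frac{(-1)^{m-r}r^m}{r!\,(m-r)!},\qquad
\sum_{r=1}^mw_rr^{-j}=\begin{cases}1,&j=0,\\0,&0<j<m,\\(-1)^{m-1}/m!,&j=m.\end{cases} \tag{3}$$

These identities follow by taking the $m$-th finite difference of $r\mapsto r^{m-j}$. For $m=3$ the weights are $(\frac12,-4,\frac92)$.

> **Algorithm 1: Extrapolation at fixed epoch duration**
>
> **Input:** initial point $x_0$, step size $\gamma$, order $m$.
>
> 1. Set $X^{[r]}_0=\tilde X^{[r]}_0=x_0$ for $r=1,\dots,m$.
> 2. For $k=0,1,\dots$, and independently for each $r=1,\dots,m$:
>    - Draw an $r$-fold shuffle $\omega$.
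>    - Obtain $X^{[r]}_{k+1}$ from $X^{[r]}_k$ by one SGD pass along $\omega$ with step $\gamma/r$.
>    - Obtain $\tilde X^{[r]}_{k+1}$ from $\tilde X^{[r]}_k$ in the same way, along $\omega$ reversed.
> 3. **Output** $\hat x_k=\sum_{r=1}^m w_r\,\frac12\big(X^{[r]}_k+\tilde X^{[r]}_k\big)$.

*On the roles of repetition and reversal.* Repetition reduces the bias. Reversal reduces the variance and leaves the mean unchanged, because each of the $2m$ runs is by itself a run of the form (2). The runs never exchange iterates. One round costs $m(m+1)n$ operator evaluations.

## 4 Theoretical Guarantees

We first describe a single level and then combine the levels. All proofs are in the supplemental material.

### 4.1 Convergence Guarantees for a Single Level

The first result localizes the iterates. Plain Lipschitz continuity suffices for it.

**Theorem 4.1 (Moments).** Let Assumptions 2.1–2.2 hold and let $p\ge2$. There are $\gamma_0,c,C$, depending only on $(\mu,p)$, such that under (1) every level-$r$ run satisfies

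$$\|x_t-x^*\|_p\le C\big(e^{-c\eta t}\|x_0-x^*\|+\delta\big)\qquad\text{for all }t\ge0.$$

The next result is the core of the paper. It says that one analytic function describes the bias at all levels.

**Theorem 4.2 (The bias function).** Let Assumptions 2.1–2.3 hold. There is a $\mathbb C^d$-valued function $\beta(z,\tau)$, defined for complex $|z|<z_0$ and real $\tau>0$, with the following properties.

1. It is holomorphic in $z$, with $\beta(0,\tau)=0$ and $\|\beta(z,\tau)\|\le C$.
2. Under (1), for all $r\ge1$ and $k\ge0$,
$$\big\|\mathbb EX^{[r]}_k-x^*-\beta(\gamma/r,\tau)\big\|\le C\big(e^{-c\tau k}+\delta^s\big).$$
3. It extends to a holomorphic function of both variables on $\{|z|<z_0,\ |\tau|<z_0\}$, still bounded by $C$.

If all $F_i$ are affine, item 2 holds for all $\gamma\le\gamma_0$ and without the term $\delta^s$.

**Remark 1.** The radius $z_0$ and the bound $C$ are the same for every $\tau$. The theorem therefore covers short epochs, long epochs and the transition between them.

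We also need the fluctuations of a pair of opposite runs.

**Lemma 4.3 (Variance).** Under Assumptions 2.1–2.3 and (1), for all $r\ge1$ and $k\ge0$,

$$\operatorname{sd}\big(X^{[r]}_k+\tilde X^{[r]}_k\big)^2\le C\big(e^{-c\tau k}+\gamma\bar\tau^4\big).$$

### 4.2 Convergence Guarantees for the Extrapolated Method

**Theorem 4.4 (Main theorem).** Let Assumptions 2.1–2.3 and (1) hold, and let $m\ge1$. For all $k\ge1$, Algorithm 1 satisfies

$$\begin{aligned}
\text{Last iterate:}&&\|\mathbb E\hat x_k-x^*\|&\le C\big(e^{-c\tau k}+\gamma^m+\delta^s\big),\\
\text{Averaged iterate:}&&\Big\|\mathbb E\Big[\tfrac1k\textstyle\sum_{j=1}^k\hat x_j\Big]-x^*\Big\|&\le C\big(\tfrac1{\tau k}+\gamma^m+\delta^s\big).
\end{aligned}$$

In particular, if $s\ge2m$, the asymptotic bias is at most $C\gamma^m$. If $m\ge3$ and $s\ge3$, then also

$$\mathbb E\|\hat x_k-x^*\|^2\le C\big(e^{-c\tau k}+\gamma\min\{1,n\gamma\}^4\big).$$

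If all $F_i$ are affine, both bias bounds hold for all $\gamma\le\gamma_0$ and without the term $\delta^s$.

**Remark 2.** Since $\delta\le\sqrt n\,\gamma$, smoothness $s\ge m$ already gives bias $\mathcal O(\gamma^m)$ on a fixed dataset. We use $s\ge2m$ only to make the constant uniform in $n$.

**Remark 3.** Suppose the number of rounds $k\ge2$ is fixed in advance and $\gamma=5\log(nk)/(cnk)$ satisfies (1). With $m=s=3$, the MSE is then $\mathcal O(\log^5(nk)/(nk^5))$, at a cost of $12nk$ evaluations.

Theorem 4.2 also shows what extrapolation achieves without repetition.

**Proposition 4.5.** Let Assumptions 2.1–2.3 hold and let $mn\gamma\le\gamma_0$. Combine ordinary $\mathtt{RR}_1$ runs with steps $l\gamma$, $l=1,\dots,m$, using the weights $(-1)^{l-1}\binom ml$. After $k$ epochs, the bias is at most

$$C\big(e^{-c\tau k}+n^{m-1}\gamma^m+(n\gamma^2)^{s/2}\big).$$

For $m=2$ this is the estimator of EVV without Gaussian perturbation, and the asymptotic bound is $\mathcal O(n\gamma^2)$.

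| Aspect | EVV (2026), Theorem 4.6 | Theorem 4.4, with $m\ge3$ and $s\ge2m$ |
|---|---|---|
| Drift assumption | quasi-strong monotonicity | quasi-strong monotonicity |
| Step size | $\mathcal O(1/n)$ | $\mathcal O(1/\min\{n,d\})$ |
| Bias for fixed $n$ | stated as $\mathcal O(\gamma^3)$; can be $\Theta(\gamma^2)$ | $\mathcal O(\gamma^m)$ |
| Bias constant | depends on $n$ | independent of $n$ and $d$ |
| MSE floor | $\mathcal O(n\gamma^2)$ | $\mathcal O(\min\{\gamma,n^4\gamma^5\})$ |
| Gaussian smoothing | used | not used |
| Passes per round | $2$ | $m(m+1)$ |

*Table 1: Comparison with the closest earlier result.*

## 5 Exactly Solvable Examples

We test the theory on problems whose bias has a closed form. Let $d=1$ and let $n$ be even. Take

$$F_i(x)=x-\tfrac12\quad(i\le n/2),\qquad F_i(x)=\tfrac12\quad(i>n/2). \tag{4}$$

Then $F(x)=x/2$ and $x^*=0$. All our assumptions, and all those of EVV, hold with $\mu=\frac12$ and $L=1$. We show in Appendix G that the epoch-end mean of $\mathtt{RR}_1$ with step $\eta\in(0,1)$ converges to

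$$b_n(\eta)=\frac1{n+2}\left[1-\frac{n\eta/2}{(1-\eta)^{-n/2}-1}\right]. \tag{5}$$

**On extrapolating the step size alone.** For $n\eta\gg1$, the bias (5) is close to $1/(n+2)$ whatever the step size. Combining such step sizes with bounded weights cannot cancel it.

**Theorem 5.1 (Lower bounds).** Consider problem (4). The following statements hold with or without independent centered Gaussian perturbations of the updates.

1. For $n=4$ and $\gamma<\frac12$, the estimator of EVV has asymptotic bias
$$2b_4(\gamma)-b_4(2\gamma)=\frac{\gamma^2}{6(1-\gamma)(2-\gamma)}.$$
2. For every $\gamma\in(0,1)$ and $W\ge1$, there is an even $n$ with the following property. Combine the epoch-end iterates of finitely many ordinary $\mathtt{RR}_1$ runs with steps in $[\gamma,1)$, using weights $v_l$ with $\sum_lv_l=1$ and $\sum_l|v_l|\le W$. Then the asymptotic bias is at least
$$\frac{\gamma}{8\,(1+\log(2W))}.$$

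**Remark 4.** Item 1 contradicts Lemma 4.5 and the bias bounds in Theorem 4.6 of EVV. In their proof, the coefficient of the linear term itself depends on $\gamma$, but it is treated as the same at $\gamma$ and $2\gamma$. The example does not contradict their MSE bound.

**On the sharpness of our exponents.**

**Proposition 5.2.** Fix $m\ge1$ and let $\gamma\to0$. On problem (4) with $n=2$, Algorithm 1 has asymptotic bias $\Theta(\gamma^m)$. On a scalar affine problem with $n=4$, it has asymptotic MSE $\Omega(\gamma^5)$.

## 6 Conclusion

The bias of reshuffled SGD depends on both the step size and the epoch duration. Extrapolating while both vary gives no gain in order uniformly over datasets. Fixing the duration by repeating the data gives every order, and reversed orders then give a fifth-order MSE. We do not settle whether the dimension can be removed from (1) for nonlinear operators, or whether other couplings of the runs reduce the variance further.

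---

# Supplemental Material

## A Additional Related Literature

**Bias expansions and extrapolation.** Refining the step while keeping a time horizon fixed is the classical setting of Talay & Tubaro (1990). We apply that principle to the epoch. For independent samples, Dieuleveut et al. (2020) expand the stationary bias of SGD, and Li et al. (2026) extrapolate over three step sizes. Huo et al. (2022) reach every order for linear recursions with Markovian data. For reshuffling, Gürbüzbalaban et al. (2021) identify the leading bias and subtract an estimate of it.

**Reversed orders.** Using reversal to cancel the second-order effect of a permutation is an existing idea. It appears in the flip-flop scheme of Rajput et al. (2022) and the extragradient method of Chae et al. (2024). Shaw & Whalley (2025) combine it with momentum to obtain a fourth-order MSE for strongly convex minimization. Closest to our use, Nguyen et al. (2026) average the epoch maps of a permutation and its reverse. Lemma 4.3 shows that the cancellation persists for all time between two runs that are never merged. For comparison, plain reshuffling has rate $\tilde{\mathcal O}((nk)^{-2}+1/(nk^3))$ on strongly convex problems with a Lipschitz Hessian (Li, 2026).

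**Large steps.** Z. Liu (2026) and Chen & Zhang (2026) remove the restriction $\gamma\lesssim1/n$ for convex components. They bound objective gaps and do not expand the bias of the iterates.

**Products in random order.** X. Liu (2026) expands the expected reshuffled matrix product around the exponential of the sum, using simplex integrals, in order to compare it with SGD for steps $\mathcal O(n^{-1/2})$. Our Lemma D.2 rests on the same kind of expansion. We phrase it in the symmetrized calculus of Feynman (1951) and Anderson (1969). Representing a nonlinear map by its action on polynomials goes back to Carleman (1932). Our addition is the continuation to complex step sizes at fixed duration, with bounds uniform in $n$ and $\tau$.

**Limitations.** We treat quasi-strong monotonicity without additive slack, as does the main theorem of EVV. Our constants depend on $\max_i\|F_i(x^*)\|$ rather than on averaged moments, and we have not optimized their dependence on $\mu$, $s$ or $m$. The rate comparisons concern constant-step shuffling methods without variance reduction. Full-batch methods converge linearly on these problems.

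## B Proof Roadmap

Appendix C proves the moment bound. Appendix D constructs the bias function and uses that bound to control a truncation error. Appendix E treats the variance. Appendix F combines these results, and Appendix G solves the examples.

Throughout Appendices B–F we translate so that $x^*=0$, and we take $\gamma_0\le1$. Put

$$g_i=F_i(0),\qquad G_i=F_i-g_i.$$

Then $\sum_ig_i=0$, $\|G_i(x)\|\le\|x\|$ and $\frac1n\sum_iG_i=F$. Under Assumption 2.3, put $J_i=DF_i(0)$ and $J=DF(0)$. Letting $x\to0$ along rays in Assumption 2.1 gives $\langle Jx,x\rangle\ge\mu\|x\|^2$.

Condition (1) implies that at every level

$$\tau\le\gamma_0\qquad\text{or}\qquad\eta d\le\gamma_0. \tag{6}$$

### B.1 Warm-Up: Useful Inequalities

We use two published results.

- **Carlen, Lieb & Loss (2006).** If $\pi$ is a uniform permutation of $[N]$ and $f_1,\dots,f_N:[N]\to[0,\infty)$, then $\mathbb E\prod_tf_t(\pi(t))\le\prod_t\big(\frac1N\sum_jf_t(j)^2\big)^{1/2}$.
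- **Pinelis (1994, Theorem 3.5).** If $S$ is a sum of Hilbert-space martingale differences with norms at most the constants $\alpha_j$, then $\mathbb P(\|S\|\ge y)\le2\exp\big(-y^2/(2\sum_j\alpha_j^2)\big)$.

In the next two lemmas, $(i_t)$ is the index sequence of a level-$r$ run.

**Lemma B.1.** Let $h_t:[n]\to\mathbb R$ be finitely many deterministic functions with $\sum_ih_t(i)=0$ and $|h_t|\le\alpha_t$. Then $\mathbb E\exp\sum_th_t(i_t)\le\exp\sum_t\alpha_t^2$.

*Proof.* Hoeffding's lemma gives $\frac1n\sum_ie^{2h_t(i)}\le e^{2\alpha_t^2}$. Apply the Carlen–Lieb–Loss inequality in each epoch, and multiply over the independent epochs. ∎

**Lemma B.2.** Let $\xi_1,\dots,\xi_n$ be vectors in a Hilbert space, with sum zero and norms at most $\alpha$. Let $S$ be the sum of $\xi_{i_t}$ over $u$ consecutive times.

1. If these times lie in one epoch, then $\mathbb Ee^{\lambda\|S\|}\le3e^{4\lambda^2\alpha^2u}$ for all $\lambda\ge0$.
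2. In all cases, $\|S\|_p\le C_p\,\alpha\sqrt{\min\{u,N\}}$, where $C_p$ depends only on $p$.

*Proof.* Suppose first that the times lie in one epoch. A full epoch has sum zero, so assume $0<u<N$. By exchangeability we may take the first $u$ times.

Let $S_j$ be the sum of the first $j$ terms, and set $M_j=S_j/(N-j)$. Then $-M_j$ is the mean of the unused terms, so $\|M_j\|\le\alpha$. Moreover,

$$M_j-M_{j-1}=\frac{\xi_{i_{j-1}}+M_{j-1}}{N-j}$$

is a martingale difference. Hence $S=(N-u)M_u$ is a sum of $u$ martingale differences of norm at most $2\alpha$. Pinelis's inequality gives $\mathbb P(\|S\|\ge y)\le2e^{-y^2/(8\alpha^2u)}$.

This tail bound gives item 2 within an epoch. It also gives $\mathbb E\exp(\|S\|^2/(16\alpha^2u))\le3$. Item 1 follows because $\lambda\|S\|\le\|S\|^2/(16\alpha^2u)+4\lambda^2\alpha^2u$.

A general time interval consists of full epochs, which contribute zero, and at most two partial epochs. This proves item 2 in general. ∎

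## C Proof of the Moment Bound (Theorem 4.1)

In this appendix, constants depend only on $(\mu,p)$.

### C.1 Preparatory Lemmas

We first remove the additive noise. Define $v_0=0$ and $v_{t+1}=(1-\eta)v_t-\eta g_{i_t}$.

**Lemma C.1.** For every $q\ge2$, $\|v_t\|_q\le C_q\delta$.

*Proof.* Let $S_u$ be the sum of the last $\min\{u,t\}$ terms of $g_{i_0},\dots,g_{i_{t-1}}$. Summation by parts gives

$$v_t=-\eta\sum_{u\ge1}\eta(1-\eta)^{u-1}S_u.$$

The weights $\eta(1-\eta)^{u-1}$ form a probability distribution with mean $1/\eta$. Lemma B.2 and Jensen's inequality give $\|v_t\|_q\le C_q\eta\sqrt{\min\{1/\eta,N\}}\le C_q\delta$. ∎

The difference $y_t=x_t-v_t$ satisfies

$$y_{t+1}=y_t-\eta G_{i_t}(y_t)+\eta e_t,\qquad e_t=v_t+G_{i_t}(y_t)-G_{i_t}(x_t),\qquad\|e_t\|\le2\|v_t\|.$$

Set $h_0=\mu/10$ and require $\gamma_0\le h_0/2$. Split time into blocks of $b$ steps, where $b$ is chosen as follows.

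- If $\tau\le h_0$, let $b$ be the largest multiple of $N$ with $b\eta\le h_0$.
- If $\tau>h_0$, let $b=\lfloor h_0/\eta\rfloor$.

In both cases $h:=b\eta\in[h_0/2,h_0]$. For the block $I_j=\{jb,\dots,(j+1)b-1\}$, put

$$Y_j=y_{jb},\qquad E_j=\eta\sum_{t\in I_j}\|e_t\|,\qquad\hat G_j=\frac1b\sum_{t\in I_j}G_{i_t}.$$

Lemma C.1 gives $\|E_j\|_{4p}\le C\delta$. For $jb\le t\le(j+1)b$, the discrete Grönwall inequality gives

$$\|y_t\|\le2(\|Y_j\|+E_j),\qquad\|y_t-Y_j\|\le2h(\|Y_j\|+E_j)+E_j. \tag{7}$$

Summing the recursion over the block and using (7), we obtain

$$\|Y_{j+1}-Y_j+h\hat G_j(Y_j)\|\le2h^2\|Y_j\|+2E_j. \tag{8}$$

The point $Y_j$ is correlated with $\hat G_j$, so we control $\hat G_j$ on whole shells. For $a\in\mathbb Z$, *shell $a$* is the set $\{2^a\le\|y\|<2^{a+1}\}$. Call the *cell* $(j,a)$ *bad* if $\langle\hat G_j(y),y\rangle<\frac\mu2\|y\|^2$ for some $y$ in shell $a$.

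**Lemma C.2.** Let $\epsilon\in(0,1)$. If $\gamma_0$ is small enough in terms of $(\mu,\epsilon)$, then any $u$ fixed cells in distinct blocks are all bad with probability at most $\epsilon^u$.

*Proof.* If $\tau\le h_0$, then $\hat G_j=F$ and no cell is bad. Otherwise (6) gives $b\ge h_0d/(2\gamma_0)$.

Let $\psi_i(y)=\langle G_i(y)-F(y),y\rangle$, so that $\sum_i\psi_i=0$. On the ball of radius $2^{a+1}$, each $\psi_i$ is bounded by $8\cdot4^a$ and is $8\cdot2^a$-Lipschitz. This ball has a $(\mu2^a/32)$-net with at most $(1+128/\mu)^d$ points. If $(j,a)$ is bad, Assumption 2.1 shows that some net point $y'$ satisfies

$$\sum_{t\in I_j}4^{-a}\psi_{i_t}(y')\le-b\mu/4.$$

Fix one net point for each of the $u$ cells. Apply Lemma B.1 with $h_t(i)=-\lambda4^{-a}\psi_i(y')$ on the corresponding blocks, where $\lambda=\mu/512$. By Markov's inequality, all $u$ inequalities hold with probability at most

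$$\exp\big(ub(64\lambda^2-\lambda\mu/4)\big)=e^{-ub\mu^2/4096}.$$

A union bound over the net points gives the bound

$$\Big[(1+128/\mu)\,e^{-h_0\mu^2/(8192\gamma_0)}\Big]^{du},$$

which is at most $\epsilon^u$ for small $\gamma_0$. ∎

Put $\kappa=h_0\mu/16$ and $\theta=1-\kappa$. A *path* of length $\ell$ is a sequence of $\ell$ cells in consecutive blocks whose shell index changes by at most one at each step. Let $\mathcal N$ be the largest number of bad cells on a path of length $\ell$ starting at $(j,a)$. Define

$$\Gamma(j,a,\ell)=\theta^{\ell}(2/\theta)^{\mathcal N}.$$

**Lemma C.3.** For small enough $\gamma_0$, $\|\Gamma(j,a,\ell)\|_{2p}\le2\theta^{\ell/2}$.

*Proof.* There are at most $3^\ell$ paths, and each has $2^\ell$ subsets of cells. Lemma C.2 therefore gives $\mathbb P(\mathcal N\ge u)\le6^\ell\epsilon^u$.

Define $\alpha>0$ by $(2/\theta)^\alpha=\theta^{-1/2}$, and choose $\epsilon$ so that $6^{1/\alpha}(2/\theta)^{2p}\epsilon\le\frac12$. Splitting according to whether $\mathcal N\le\alpha\ell$ gives

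$$\mathbb E\Gamma^{2p}\le\theta^{p\ell}+\theta^{2p\ell}\sum_{u>\alpha\ell}6^{u/\alpha}\epsilon^u(2/\theta)^{2pu}\le2\theta^{p\ell}.\qquad∎$$

### C.2 Assembling the Lemmas

Call block $j$ *quiet* if $2(E_j+\delta)\le\kappa\|Y_j\|$.

On a quiet block, $\|Y_j\|\ge\delta$, and (8) gives $\|Y_{j+1}-Y_j\|\le\frac12\|Y_j\|$. So the norm at most doubles, and the shell index changes by at most one. If, in addition, the cell containing $Y_j$ is not bad, then

$$\|Y_j-h\hat G_j(Y_j)\|^2\le(1-h\mu+h^2)\|Y_j\|^2,$$

and (8) gives

$$\|Y_{j+1}\|\le\big(1-\tfrac12h\mu+\tfrac52h^2+\kappa\big)\|Y_j\|\le\theta\|Y_j\|.$$

If block $j$ is not quiet, (7) gives $\|Y_{j+1}\|\le Z_{j+1}:=6(E_j+\delta)/\kappa$. Note that $\|Z_{j+1}\|_{4p}\le C\delta$.

Fix $\nu\ge1$. Let $j\le\nu$ be the smallest index such that blocks $j,\dots,\nu-1$ are all quiet. Treating the cases $j=0$, $j=\nu$ and $0<j<\nu$ in turn gives

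$$\|Y_\nu\|\le\|x_0\|\,\Gamma(0,a_0,\nu)+Z_\nu+\sum_{0<j<\nu}\ \sum_{a:\,2^{a+1}>\delta}2^{a+1}\mathbf 1\{Z_j\ge2^a\}\,\Gamma(j,a,\nu-j).$$

Here $a_0$ is the shell of $x_0$, and the first term is absent if $x_0=0$.

Markov's inequality gives $\mathbb P(Z_j\ge2^a)^{1/(2p)}\le C\delta^24^{-a}$. By Hölder's inequality and Lemma C.3, the inner sum has $L^p$ norm at most

$$C\theta^{(\nu-j)/2}\sum_{2^{a+1}>\delta}\delta^22^{-a}\le C\theta^{(\nu-j)/2}\delta.$$

Therefore $\|Y_\nu\|_p\le C(\theta^{\nu/2}\|x_0\|+\delta)$, and this also holds for $\nu=0$. For $t\in I_\nu$ we have $\nu\ge\eta t/h_0-1$. Combining this with (7) and Lemma C.1 proves the theorem. ∎

## D Construction of the Bias Function (Theorem 4.2)

### D.1 One Step as an Operator on Polynomials

Let $V$ be the space of complex-valued polynomials on $\mathbb R^d$ of degree at most $s-1$. Write $f=\sum_qf_q$ for the decomposition into homogeneous parts, and put $[f_q]=\sup_{\|x\|\le1}|f_q(x)|$. For a parameter $\rho\in(0,1]$, define

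$$|f|_\circ=\sum_{q\ge1}\rho^q[f_q],\qquad\|f\|=|f(0)|+|f|_\circ.$$

Thus $|\cdot|_\circ$ is a norm on $V/\mathbb C$, the space of polynomials modulo constants. All operators on $V$ below map constants to constants, so they act on $V/\mathbb C$. We also write $|\cdot|_\circ$ for their operator norm there.

By polarization, the symmetric multilinear form of $f_q$ has norm at most $(q^q/q!)[f_q]$. This keeps all the following constants independent of $d$.

Let $\Pi$ take the Taylor polynomial of degree $s-1$ at the origin. For $z\in\mathbb C$, set

$$\mathcal D_i(z)f(x)=\sum_{j=1}^{s-1}\frac{(-1)^jz^{j-1}}{j!}D^jf(x)[F_i(x),\dots,F_i(x)],\qquad\Lambda_i(z)=\Pi\,\mathcal D_i(z).$$

For real $\eta$, Taylor's formula for the polynomial $f$ gives $f(x-\eta F_i(x))=f(x)+\eta\mathcal D_i(\eta)f(x)$ exactly.

For a list $S$ of indices, with repetitions allowed, put

$$\Xi_S=\Big\|\sum_{i\in S}g_i\Big\|+\Big\|\sum_{i\in S}(J_i-J)\Big\|_{\mathrm{op}}.$$

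Note that $\Xi_{[n]}=0$.

**Lemma D.1.** There are $\rho\in(0,1]$ and $K\ge1$, depending only on $(\mu,s)$, such that the following hold for $|z|\le1$.

1. $\|\Lambda_i(z)f\|\le K|f|_\circ$ and $\|(\Lambda_i(z)-\Lambda_i(0))f\|\le K|z||f|_\circ$.
2. $|\mathcal D_i(z)f(x)-\Lambda_i(z)f(x)|\le K|f|_\circ\|x\|^s$ for all $x\in\mathbb R^d$.
3. For every list $S$ of length $u$ and every $t\ge0$,
$$\Big|\exp\Big(t\sum_{i\in S}\Lambda_i(z)\Big)\Big|_\circ\le\exp\big(t(-\mu u/2+K|z|u+K\Xi_S)\big).$$

*Proof.* Write

$$\Lambda_i(0)f=-Df[Jx]-Df[g_i+(J_i-J)x]-\Pi\,Df[F_i(x)-g_i-J_ix]. \tag{9}$$

The last operator sends $f_q$ to a sum of at most $s$ homogeneous polynomials. Each has degree at least $q+1$ and satisfies $[\,\cdot\,]\le C_s[f_q]$, where $C_s$ depends only on $s$. The $\circ$-norm of this operator is therefore at most $sC_s\rho$. Fix $\rho$ so that this is at most $\mu/2$.

On the open unit ball, $F_i$ and its first $s$ derivatives are bounded by $2$. All derivatives of $f$ of positive order are bounded there by a constant times $|f|_\circ$. By the Leibniz rule, each function $D^jf[F_i,\dots,F_i]$ and its first $s$ derivatives obey a bound of the same form. This proves item 1. With Taylor's theorem, it also proves item 2 for $\|x\|<1$.

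For $\|x\|\ge1$ we have $\|F_i(x)\|\le2\|x\|$. Both terms in item 2 are then at most a constant times $|f|_\circ\|x\|^{s-1}$, which completes item 2.

For item 3, let $\mathcal Jf=-Df[Jx]$. Then $e^{t\mathcal J}f=f\circ e^{-tJ}$ and $\|e^{-tJ}\|_{\mathrm{op}}\le e^{-\mu t}$, so $|e^{t\mathcal J}|_\circ\le e^{-\mu t}$. By (9) and item 1, after enlarging $K$,

$$\Big|\sum_{i\in S}\Lambda_i(z)-u\mathcal J\Big|_\circ\le\mu u/2+K|z|u+K\Xi_S.$$

The Lie product formula now gives item 3. ∎

### D.2 Symmetrized Products

Let $a_1,\dots,a_n$ be commuting variables. The power series $\phi=\sum_\alpha\phi_\alpha a^\alpha$ with $\|\phi\|_K:=\sum_\alpha|\phi_\alpha|K^{|\alpha|}<\infty$ form a Banach algebra. Define $\operatorname{Sym}_z[1]=I$ and

$$\operatorname{Sym}_z[a_{j_1}\cdots a_{j_q}]=\frac1{q!}\sum_{\pi\in\mathfrak S_q}\Lambda_{j_{\pi(1)}}(z)\cdots\Lambda_{j_{\pi(q)}}(z),$$

and extend linearly. By Lemma D.1, $\operatorname{Sym}_z[\phi]$ has operator norm at most $\|\phi\|_K$ on $V$.

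Put $T_i=I+\eta\Lambda_i(\eta)$. If $(j_1,\dots,j_u)$ is a uniformly random ordering of a list $S$, then

$$\mathbb E[T_{j_1}\cdots T_{j_u}]=\operatorname{Sym}_\eta\Big[\prod_{i\in S}(1+\eta a_i)\Big]. \tag{10}$$

To see this, expand both products and note that every sublist appears in uniformly random order.

Set $z_0=\mu/(8K^2)$ and $\lambda_i(z)=z^{-1}\log(1+za_i)$, with $\lambda_i(0)=a_i$. The logarithmic series gives

$$\|\lambda_i(z)-a_i\|_K\le|z|K^2\qquad(|z|\le z_0). \tag{11}$$

**Lemma D.2.** Let $|z|,|\zeta|\le z_0$ and $t\ge0$, and let $S$ be a list of length $u$. Then

$$\Big|\operatorname{Sym}_z\Big[\phi\,\exp\Big(t\sum_{i\in S}\lambda_i(\zeta)\Big)\Big]\Big|_\circ\le\|\phi\|_K\exp\big(t(-\mu u/4+K\Xi_S)\big).$$

*Proof.* Abbreviate $\Lambda_i=\Lambda_i(z)$. Put $\ell=t\sum_{i\in S}a_i$ and $A=t\sum_{i\in S}\Lambda_i$. By multilinearity, $\operatorname{Sym}_z$ sends a product of linear forms to the average, over all orders, of the product of the corresponding operators. Hence

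$$\operatorname{Sym}_z\Big[\frac{\ell^k}{k!}a_{j_1}\cdots a_{j_q}\Big]=\frac1{(k+q)!}\sum_{\pi\in\mathfrak S_q}\ \sum_{k_0+\dots+k_q=k}A^{k_0}\Lambda_{j_{\pi(1)}}A^{k_1}\cdots\Lambda_{j_{\pi(q)}}A^{k_q}.$$

Let $\Delta_q=\{v_0,\dots,v_q\ge0:\sum_lv_l=1\}$, with the measure $dv_1\cdots dv_q$ of total mass $1/q!$. The Dirichlet integral gives $\int_{\Delta_q}\prod_l(v_l^{k_l}/k_l!)\,dv=1/(k+q)!$. Summing over $k$, we get

$$\operatorname{Sym}_z[e^\ell a_{j_1}\cdots a_{j_q}]=\sum_{\pi\in\mathfrak S_q}\int_{\Delta_q}e^{v_0A}\Lambda_{j_{\pi(1)}}e^{v_1A}\cdots\Lambda_{j_{\pi(q)}}e^{v_qA}\,dv.$$

By Lemma D.1, the $\circ$-norm of this operator is at most $K^qe^{\sigma}$, where $\sigma=t(-\mu u/2+Kz_0u+K\Xi_S)$. By linearity, $|\operatorname{Sym}_z[e^\ell\psi]|_\circ\le e^\sigma\|\psi\|_K$ for every $\psi$ in the algebra.

Take $\psi=\phi\exp\big(t\sum_{i\in S}(\lambda_i(\zeta)-a_i)\big)$. By (11), $\|\psi\|_K\le\|\phi\|_Ke^{tuz_0K^2}$. The claim follows because $z_0(K+K^2)\le\mu/4$. ∎

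### D.3 The Full-Pass Operator at a Complex Step Size

Define

$$\Psi_{z,\tau}=\exp\Big(\frac\tau n\sum_{i=1}^n\lambda_i(z)\Big),\qquad P(z,\tau)=\operatorname{Sym}_z[\Psi_{z,\tau}].$$

For $z=\eta=\gamma/r$ and $\tau=n\gamma$, we have $\Psi_{\eta,\tau}=\prod_i(1+\eta a_i)^r$. So by (10), *$P(\gamma/r,\tau)$ is the expected product of the $T_i$ over one level-$r$ epoch, for every $r$*. This is where repetition of the data is used.

The degree-$q$ part of $\Psi_{z,\tau}$ is polynomial in $(z,\tau)$, and $\Lambda_i(z)$ is polynomial in $z$. For $|z|\le z_0$ and $\tau\in\mathbb C$, the logarithmic series gives $\|\Psi_{z,\tau}\|_{2K}\le e^{3K|\tau|}$. The degree-$q$ part therefore contributes at most $2^{-q}e^{3K|\tau|}$ to the norm of $P$. It follows that $P$ is holomorphic on $\{|z|<z_0\}\times\mathbb C$.

**Lemma D.3.** For $|z|<z_0$ and real $\tau>0$,

$$|P(z,\tau)|_\circ\le e^{-\mu\tau/4},\qquad\|(P(z,\tau)-I)f\|\le\frac{8K}\mu\big(1-e^{-\mu\tau/4}\big)|f|_\circ.$$

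*Proof.* The first bound is Lemma D.2 with $S=[n]$ and $t=\tau/n$.

For the second, let $\phi$ be a monomial of degree $q\ge1$. Grouping the orders by their leftmost factor gives

$$\operatorname{Sym}_z[\phi]=\frac1q\sum_i\Lambda_i(z)\operatorname{Sym}_z[\partial_i\phi]=\sum_i\Lambda_i(z)\int_0^1\operatorname{Sym}_z[(\partial_i\phi)(va)]\,dv.$$

Apply this term by term to $\Psi_{z,\tau}$. We have $\partial_i\Psi_{z,\tau}=\frac\tau n(1+za_i)^{-1}\Psi_{z,\tau}$ and $\Psi_{z,\tau}(va)=\Psi_{vz,v\tau}(a)$. So, for all complex $\tau$,

$$P=I+\tau B,\qquad B(z,\tau)=\frac1n\sum_i\Lambda_i(z)\int_0^1\operatorname{Sym}_z\big[(1+vza_i)^{-1}\Psi_{vz,v\tau}\big]dv. \tag{12}$$

Now $\|(1+vza_i)^{-1}\|_K\le2$. For real $\tau>0$, Lemma D.1(1) and Lemma D.2 give

$$\|Bf\|\le2K|f|_\circ\int_0^1e^{-\mu v\tau/4}dv,$$

which is the second bound. ∎

### D.4 Assembling the Lemmas

Let $f(x)=\langle e,x\rangle$ for a real unit vector $e$, so that $|f|_\circ\le1$. Define

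$$\beta_f(z,\tau)=\sum_{j\ge0}\big((P-I)P^jf\big)(0),\qquad P=P(z,\tau).$$

This expression is linear in $e$, so it defines a vector $\beta(z,\tau)\in\mathbb C^d$. It suffices to prove each bound for $\beta_f$, uniformly in $e$.

**Item 1.** By Lemma D.3, the series converges uniformly in $z$, and $|\beta_f|\le8K/\mu$. Hence $\beta_f$ is holomorphic in $z$.

At $z=0$ we have $P=e^{\tau\bar\Lambda}$, where $\bar\Lambda=\frac1n\sum_i\Lambda_i(0)$. Every $\varphi\in V$ satisfies $(\bar\Lambda\varphi)(0)=-D\varphi(0)[F(0)]=0$. So every term of the series vanishes, and $\beta_f(0,\tau)=0$.

**Item 2.** Take $\gamma_0<z_0$, and let $P=P(\eta,\tau)$. Since $f(0)=0$, the sum of the first $k$ terms of the series equals $P^kf(0)$. Also, $|P^kf(x_0)-P^kf(0)|\le C|P^kf|_\circ$. Lemma D.3 therefore gives

$$|P^kf(x_0)-\beta_f(\eta,\tau)|\le Ce^{-\mu\tau k/4}. \tag{13}$$

It remains to compare $P^kf(x_0)$ with $\mathbb Ef(x_M)$, where $M=kN$. Define the random polynomials $\varphi_t=T_{i_t}\cdots T_{i_{M-1}}f$, with $\varphi_M=f$. Independence of the epochs gives $\mathbb E\varphi_0=P^kf$. Telescoping gives

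$$f(x_M)-\varphi_0(x_0)=\eta\sum_{t<M}\big((\mathcal D_{i_t}(\eta)-\Lambda_{i_t}(\eta))\varphi_{t+1}\big)(x_t). \tag{14}$$

The $t$-th term is linear in $\varphi_{t+1}$, and $(x_t,i_t)$ is determined by $i_0,\dots,i_t$. When taking expectations, we may therefore replace $\varphi_{t+1}$ by

$$\bar\varphi_{t+1}=\mathbb E[\varphi_{t+1}\mid i_0,\dots,i_t].$$

Let $S_t$ be the list of indices that remain in the current epoch after time $t$, and let $u$ be its length. Given $i_0,\dots,i_t$, this list is in uniformly random order, and the later epochs are independent of it. By (10), Lemma D.2 and Lemma D.3,

$$|\bar\varphi_{t+1}|_\circ\le\exp\big(-\mu\eta(M-1-t)/4+K\eta\,\Xi_{S_t}\big).$$

We bound the random factor using the two cases of (6).

- If $\tau\le\gamma_0$, then $\eta\,\Xi_{S_t}\le3\eta u\le3$.
- If $\eta d\le\gamma_0$, apply Lemma B.2(1) to $\xi_i=(g_i,J_i-J)$, with the Frobenius norm on matrices. We have $\|\xi_i\|^2\le5d$ and $\Xi_S\le\sqrt2\,\|\sum_{i\in S}\xi_i\|$. For $\gamma_0\le\mu/(640K^2)$, this gives
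$$\mathbb Ee^{2K\eta\Xi_{S_t}}\le3e^{160K^2\eta^2du}\le3e^{\mu\eta u/4}.$$

Since $u\le M-1-t$, in both cases $|\bar\varphi_{t+1}|_\circ$ has $L^2$ norm at most $Ce^{-\mu\eta(M-1-t)/8}$.

Now take expectations in (14). Lemma D.1(2), the Cauchy–Schwarz inequality and Theorem 4.1 with $p=2s$ give

$$|\mathbb Ef(x_M)-P^kf(x_0)|\le C\eta\sum_{t<M}e^{-\mu\eta(M-1-t)/8}\big(e^{-c\eta t}+\delta^s\big)\le C\big(e^{-c\tau k}+\delta^s\big).$$

Together with (13), this proves item 2.

**Affine components.** In this case $\mathcal D_i(z)$ maps $V$ into itself, so $\mathcal D_i=\Lambda_i$ and the right side of (14) vanishes. Only (13) is needed, and it requires only $\gamma<z_0$.

**Item 3.** For $|z|<z_0$ and complex $|\tau|\le1$, the power series inside (12) differs from $1$ by at most $C(|z|+|\tau|)$ in the norm $\|\cdot\|_K$. Hence $\|B-\bar\Lambda\|\le C(|z|+|\tau|)$, with $C$ depending only on $K$.

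Lemma D.1(3) gives $|e^{t\bar\Lambda}|_\circ\le e^{-\mu t/2}$. So $\bar\Lambda$ is invertible on $V/\mathbb C$, with inverse of norm at most $2/\mu$. On a bidisc whose radius depends only on $(\mu,s)$, it follows that $B$ is invertible on $V/\mathbb C$, with $|B^{-1}|_\circ\le4/\mu$.

Since $B$ annihilates constants, $\mathfrak b(\varphi)=(B\varphi)(0)$ is a functional on $V/\mathbb C$. For real $\tau>0$ in the bidisc, $\sum_jP^j=-(\tau B)^{-1}$ on $V/\mathbb C$, and so

$$\beta_f=-\mathfrak b(B^{-1}f).$$

The right side is bounded and holomorphic on the whole bidisc. Decreasing $z_0$ and $\gamma_0$ accordingly completes the proof. ∎

## E Proof of the Variance Bound (Lemma 4.3)

Let $\tau_1\in(0,1)$ be a small constant depending only on $\mu$. For $\tau>\tau_1$ we have $\delta^2\le\tau_1^{-3}\gamma\bar\tau^4$, so the lemma follows from Theorem 4.1.

Assume from now on that $\tau\le\tau_1$. Then $\delta=\sqrt{\gamma\tau}\le\tau$. We drop the superscript $[r]$ and write $\varepsilon_k$ for any bound of the form $Ce^{-c\tau k}$.

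**Step 1: Linearizing one epoch.** Let $H_\omega$ be the epoch map for the order $\omega$. Put $A=I-\tau J$, so that $\|A\|_{\mathrm{op}}\le1-\mu\tau/2$ for $\tau_1\le\mu$.

During an epoch started at $x$, the iterates stay within $C\tau(1+\|x\|)$ of $x$, with an absolute constant $C$. Hence $\|H_\omega(x)-x+\tau F(x)\|\le C\tau^2(1+\|x\|)$. Assumption 2.1 gives $\|x-\tau F(x)\|\le(1-\mu\tau+\tau^2/2)\|x\|$. For small $\tau_1$ it follows that $\|H_\omega(x)\|\le(1-\mu\tau/2)\|x\|+C\tau^2$. So, for every sequence of orders,

$$\|X_k\|\le C\tau+\varepsilon_k. \tag{15}$$

For all $y,y'$ we have

$$\|F_i(y)-F_i(y')-J_i(y-y')\|\le2\max\{\|y\|,\|y'\|\}\,\|y-y'\|. \tag{16}$$

This follows from Assumption 2.3 if both points lie in the open unit ball, and from Assumption 2.2 otherwise.

Define $e_\omega(x)=H_\omega(x)-H_\omega(0)-Ax$. If $x_t,x_t'$ are the iterates along $\omega$ started at $x,x'$, then

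$$e_\omega(x)-e_\omega(x')=-\eta\sum_{t<N}\big[F_{i_t}(x_t)-F_{i_t}(x'_t)-J_{i_t}(x-x')\big].$$

Grönwall's inequality gives $\|(x_t-x'_t)-(x-x')\|\le C\tau\|x-x'\|$. With (16), we obtain

$$\|e_\omega(x)-e_\omega(x')\|\le C\tau\big(\tau+\max\{\|x\|,\|x'\|\}\big)\|x-x'\|. \tag{17}$$

**Step 2: Cancellation at the solution.** Let $o_t$ be the iterates along a random shuffle $\omega$, started at $0$. Theorem 4.1 gives $\|o_t\|_4\le C\delta$. We have

$$o_t=-\eta\sum_{u<t}g_{i_u}-\eta\sum_{u<t}G_{i_u}(o_u),$$

and the last term has $L^2$ norm at most $C\tau\delta$. At $t=N$ the first sum vanishes, so

$$H_\omega(0)=-\eta\sum_{t<N}G_{i_t}(o_t),\qquad\|H_\omega(0)\|_2\le C\tau\delta. \tag{18}$$

In (18), replace $G_{i_t}(o_t)$ by $J_{i_t}o_t$ using (16), and then replace $o_t$ by $-\eta\sum_{u<t}g_{i_u}$. This gives

$$\|H_\omega(0)-Q_\omega\|_2\le C(\tau\delta^2+\tau^2\delta)\le C\tau^2\delta,\qquad Q_\omega=\eta^2\sum_{u<t<N}J_{i_t}g_{i_u}.$$

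Let $\tilde\omega$ be $\omega$ reversed. Then

$$Q_\omega+Q_{\tilde\omega}=\eta^2\sum_{u\ne t}J_{i_t}g_{i_u}=-\eta^2r\sum_{i=1}^nJ_ig_i,$$

which is deterministic. Therefore

$$\operatorname{sd}\big(H_\omega(0)+H_{\tilde\omega}(0)\big)\le C\tau^2\delta. \tag{19}$$

**Step 3: Propagation over epochs.** Let $\omega_j$ be the order used in epoch $j$. Write $X_k=A^kx_0+U_k+\mathcal R_k$, where

$$U_k=\sum_{j<k}A^{k-1-j}H_{\omega_j}(0),\qquad\mathcal R_k=\sum_{j<k}A^{k-1-j}e_{\omega_j}(X_j).$$

Decompose $\tilde X_k$ in the same way. Independence of the epochs, (18) and (19) give

$$\operatorname{sd}(U_k)\le C\tau^{1/2}\delta,\qquad\operatorname{sd}(U_k+\tilde U_k)\le C\tau^{3/2}\delta. \tag{20}$$

Let $\bar e(x)=\mathbb E_\omega e_\omega(x)$. The variables $e_{\omega_j}(X_j)-\bar e(X_j)$ are martingale differences. Since $e_\omega(0)=0$, (15), (17) and Theorem 4.1 bound their $L^2$ norms by $C\tau(\tau\delta+\varepsilon_j)$. By orthogonality, they contribute at most $C\tau^{3/2}\delta+\varepsilon_k$ to $\operatorname{sd}(\mathcal R_k)$.

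For the remaining part, use $\operatorname{sd}(Z)^2=\frac12\mathbb E\|Z-Z'\|^2$, where $Z'$ is an independent copy of $Z$. With (15) and (17), this gives

$$\operatorname{sd}(\bar e(X_j))\le C\tau(\tau+\varepsilon_j)\operatorname{sd}(X_j).$$

Summing with the weights $(1-\mu\tau/2)^{k-1-j}$ yields the following implication for any $\sigma\le1$:

$$\operatorname{sd}(X_j)\le C\sigma+\varepsilon_j\ \text{ for all }j\quad\Longrightarrow\quad\operatorname{sd}(\mathcal R_k)\le C(\tau^{3/2}\delta+\tau\sigma)+\varepsilon_k\ \text{ for all }k. \tag{21}$$

Theorem 4.1 allows $\sigma=\delta$. Then (20) and (21) give $\operatorname{sd}(X_k)\le C\tau^{1/2}\delta+\varepsilon_k$. Applying (21) again with $\sigma=\tau^{1/2}\delta$ gives $\operatorname{sd}(\mathcal R_k)\le C\tau^{3/2}\delta+\varepsilon_k$.

The same bound holds for $\tilde{\mathcal R}_k$, which has the same law. With (20), we conclude that

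$$\operatorname{sd}(X_k+\tilde X_k)^2\le C\tau^3\delta^2+\varepsilon_k=C\gamma\tau^4+\varepsilon_k.\qquad∎$$

## F Proof of the Extrapolation Guarantees (Theorem 4.4 and Proposition 4.5)

Take $\gamma_0\le z_0/2$.

**Proof of Theorem 4.4.** By Theorem 4.2(1) and Cauchy's estimates,

$$\beta(z,\tau)=\sum_{j\ge1}\beta_j(\tau)z^j,\qquad\|\beta_j(\tau)\|\le Cz_0^{-j}.$$

All levels share the same $\tau$, so (3) removes every term with $j<m$. Hence

$$\Big\|\sum_rw_r\beta(\gamma/r,\tau)\Big\|\le C\sum_r|w_r|\sum_{j\ge m}(\gamma/z_0)^j\le C\gamma^m.$$

The runs $X^{[r]}$ and $\tilde X^{[r]}$ have the same law, and $\sum_rw_r=1$. Theorem 4.2(2) now gives the last-iterate bound, including its affine version. The averaged bound follows from $\sum_{j\ge1}e^{-c\tau j}\le1/(c\tau)$. If $s\ge2m$, then $\delta^s\le\gamma^m$.

The MSE is the squared bias plus the variance. Lemma 4.3 and the triangle inequality for $\operatorname{sd}$ give

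$$\mathbb E\|\hat x_k\|^2\le C\big(e^{-c\tau k}+\gamma^{2m}+(\gamma\bar\tau)^s+\gamma\bar\tau^4\big).$$

Since $\gamma\le\bar\tau\le1$, both middle terms are at most $\gamma\bar\tau^4$ when $m,s\ge3$. ∎

**Proof of Proposition 4.5.** The extension in Theorem 4.2(3) vanishes at $z=0$, by the identity theorem. The Schwarz lemma then gives $\|\beta(z,\tau)\|\le C|z|$ on the bidisc. So $\zeta\mapsto\beta(\zeta/n,\zeta)$ is holomorphic on $|\zeta|<z_0$, vanishes at $0$, and is bounded by $C/n$.

Apply Theorem 4.2(2) with $r=1$ and step $l\gamma$. The mean of that run equals this function at $\zeta=l\tau$, up to an error $C(e^{-c\tau k}+(n\gamma^2)^{s/2})$. The weights $(-1)^{l-1}\binom ml$ sum to one and annihilate $l,\dots,l^{m-1}$. By Cauchy's estimates, what remains is at most $C\tau^m/n=Cn^{m-1}\gamma^m$. ∎

## G On the Examples (Theorem 5.1 and Proposition 5.2)

**Proof of (5).** Put $h=n/2$, $q=1-\eta$ and $y=x-\frac12$. A component of the first kind maps $y$ to $qy$. One of the second kind maps $y$ to $y-\eta/2$.

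For a given component of the second kind, the number of first-kind components that follow it in the epoch is uniform on $\{0,\dots,h\}$. So the epoch-end means satisfy

$$\mathbb Ey_{k+1}=q^h\,\mathbb Ey_k-\frac{\eta h}{2(h+1)}\sum_{j=0}^hq^j.$$

The mean of $x$ therefore converges to

$$b_n(\eta)=\frac12-\frac h{2(h+1)}\cdot\frac{1-q^{h+1}}{1-q^h}=\frac1{2(h+1)}\Big[1-\frac{h\eta}{q^{-h}-1}\Big], \tag{22}$$

which is (5). The updates are affine, so independent centered perturbations do not change the mean.

**Proof of Theorem 5.1.** For $n=4$, (5) simplifies to

$$b_4(\eta)=\frac\eta4-\frac{\eta^2}{12(2-\eta)}.$$

Substituting $\eta=\gamma$ and $\eta=2\gamma$ gives item 1.

For item 2, note that

$$0\le\frac{h\eta}{q^{-h}-1}\le\frac{h\eta}{e^{h\eta}-1}\le e^{-h\eta/2}=e^{-n\eta/4}.$$

Let $n$ be the smallest even integer with $n\gamma\ge4\log(2W)$. For steps $\eta_l\ge\gamma$,

$$\sum_lv_lb_n(\eta_l)\ge\frac{1-We^{-n\gamma/4}}{n+2}\ge\frac1{2(n+2)}.$$

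The claim follows from $n+2\le4(1+\log(2W))/\gamma$. ∎

**Proof of Proposition 5.2.** *Bias.* For $n=2$, level $r$ has limiting mean $b_{2r}(\gamma/r)$. The first expression in (22) can be written as

$$\frac{\eta h}{2(1-q^h)}\int_0^1\big[(1-v\eta)^{h-1}-(1-v\eta)^h\big]dv.$$

Hence $b_{2r}(\gamma/r)=\chi(\gamma/r,\gamma)$, where

$$\chi(z,\gamma)=\frac{\gamma z\int_0^1v(1-vz)^{\gamma/z-1}dv}{2\big(1-(1-z)^{\gamma/z}\big)}.$$

The denominator is $\gamma$ times a function that is holomorphic and nonzero near $(0,0)$. So $\chi$ is holomorphic near $(0,0)$. It satisfies $\chi(0,\gamma)=0$ and

$$\chi(z,0)=\frac12\Big(1+\frac z{\log(1-z)}\Big)=\frac12\Big(1-\int_0^1(1-z)^vdv\Big)=\sum_{j\ge1}\chi_jz^j,$$

where $\chi_j=\frac12\int_0^1\big|\binom vj\big|\,dv>0$. By (3), the limiting mean of $\hat x_k$ is

$$\frac{(-1)^{m-1}\chi_m}{m!}\gamma^m+\mathcal O(\gamma^{m+1}).$$

*MSE.* Take $n=4$ and $F_i(x)=x-\varsigma_i$, with $\varsigma=(1,1,-1,-1)$. Let $\varsigma',\varsigma''$ be the signs of the first and last components of a shuffle. The level-1 average $\bar X_k=\frac12(X^{[1]}_k+\tilde X^{[1]}_k)$ satisfies

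$$\bar X_{k+1}=(1-\gamma)^4\bar X_k+\tfrac12\gamma^3(2-\gamma)(\varsigma'+\varsigma'').$$

Since $\operatorname{Var}(\varsigma'+\varsigma'')=\frac43$, the limiting variance of $\bar X_k$ is

$$\frac{\gamma^6(2-\gamma)^2}{3\big(1-(1-\gamma)^8\big)}\sim\frac{\gamma^5}6.$$

The levels are independent and $w_1\ne0$. So the asymptotic MSE of $\hat x_k$ is at least $w_1^2$ times this quantity. ∎
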